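# From Sample Means to Policy Inference: A Short Proof of Asymptotic Normality in V-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Yang (2024) state that the coefficients of a logistic policy fitted by offline V-learning are asymptotically normal, with a covariance matrix that can be estimated consistently. This note gives a short proof, obtained by differentiating one exact identity at one point. The only limit theorems needed are the law of large numbers and the central limit theorem for independent, identically distributed (i.i.d.) vectors. The proof also shows that the stated covariance needs a correction. It is right when the state distribution is known, but omits a term when that distribution is estimated. Both cases are proved, and a two-state example shows that the term cannot be dropped.

**Keywords:** Reinforcement learning; Policy coefficients; Sandwich covariance

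## 1 Introduction

A policy rule tells a central bank how to respond to economic conditions. When such a rule is learned from data, its coefficients need standard errors before they can be interpreted. Luckett et al. (2020) introduced V-learning, which estimates the value of each policy in a class and selects the best one. They proved consistency of the selected coefficients. Ganesaraman and Kosorok (2026) developed an online theory, with inference for the value of the learned policy. Inference for policy coefficients has been studied in contextual bandits (Lei et al., 2017) and in multistage treatment problems (Gao et al., 2025).

For V-learning, the limit distribution of the coefficients is Theorem 1 of Wang and Yang (2024), hereafter WY. They base it on two lemmas that compute the gradient and Hessian of the estimated value using Kronecker products and commutation matrices. They also invoke Theorems 4.2 and 4.3 of Luckett et al. (2020), which rest on a functional central limit theorem for mixing sequences. The version of WY available to me describes this route but contains no written proof, so my comparison is with that route. I know of no other proof.

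This note makes three changes. First, it replaces the derivative lemmas with the identity (6) below. The identity writes the estimation error as a centered sample mean multiplied by a matrix tending to the identity, plus a negligible penalty term. The derivative of that matrix tends to zero, so it never has to be computed. No formula for the Hessian is needed either.

Second, it treats each trajectory as one observation and applies the central limit theorem only at the true parameter. This removes the mixing condition, the entropy integral and the functional limit theorem. Consistency is proved directly, and no result of WY or Luckett et al. is used.

Third, it corrects the covariance. For the estimator that averages over the observed states, WY's formula is false in general. Theorem 1 gives the correct covariance and says exactly when the two agree.

The outline of the argument, consistency followed by expansion of a first-order condition, is classical, as is the need to account for a preliminary estimate (Newey and McFadden, 1994). The covering argument in Section 3.1 is also standard (van der Vaart, 1998, Section 19.2). The closest analogue of Lemma 2 that I know is due to Ni et al. (2022). They express the limiting covariance of a different policy gradient estimator through the derivative of a weighted Bellman residual.

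Section 2 states the results and Section 3 proves them. Section 4 gives the example, and Section 5 concludes.

## 2 Inference for Policy Coefficients under Offline Learning

### 2.1 Settings

The data are $n$ i.i.d. trajectories $(S_1,A_1,R_1,\ldots,S_T,A_T,R_T,S_{T+1})$, with $T\ge1$ and $n\to\infty$. States lie in $\mathbb R^p$, there are $q$ actions, and the discount factor is $\gamma\in[0,1)$. The behavior probability $b_t=b_t(A_t\mid S_t)$ is known and positive.

Write $\mathbb P_n$ and $\operatorname{Var}_n$ for the sample mean and sample covariance over trajectories. For a vector function $f(\beta)$, the matrix $\nabla f$ has rows $(\partial_jf)^\top$. The letter $C$ denotes a finite constant.

### 2.2 The Policy and Value Functions

The policy is multinomial logistic:

$$
\pi_\beta(a^{(j)}\mid s)=\frac{\exp(s^\top\beta_j)}{\sum_{k=1}^q\exp(s^\top\beta_k)},\qquad \beta_1=0. \tag{1}
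$$

The free coefficients form a vector $\beta\in\mathcal B\subset\mathbb R^{p(q-1)}$. The set $\mathcal B$ may be unbounded.

Fix a basis $\Phi:\mathbb R^p\to\mathbb R^m$, and put $\Phi_t=\Phi(S_t)$ and $w_t(\beta)=\pi_\beta(A_t\mid S_t)/b_t$. Each trajectory contributes

$$
g_0=\sum_{t=1}^T\Phi_t,\qquad
g_1(\beta)=\sum_{t=1}^Tw_t\Phi_t(\Phi_t-\gamma\Phi_{t+1})^\top,\qquad
g_2(\beta)=\sum_{t=1}^Tw_tR_t\Phi_t .
$$

Let $v_k=\mathbb Eg_k$ and $\hat v_k=\mathbb P_ng_k$. The population coefficient and value are

$$
\theta(\beta)=v_1^{-1}v_2,\qquad V(\beta)=v_0^\top\theta(\beta).
$$

Here $V$ is $\mathbb ET$ times the value averaged over the state distribution, pooled across observed times. The factor $\mathbb ET$ affects neither the maximizer nor the sandwich covariances below.

Fix a positive definite matrix $\Sigma$ and nonnegative penalties $\lambda_n,\mu_n=o_p(n^{-1/2})$. The estimators in WY's equations (8)–(10) are

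$$
\hat\theta(\beta)=\hat G^{-1}\hat v_1^\top\Sigma\hat v_2,\qquad \hat G=\hat v_1^\top\Sigma\hat v_1+\lambda_nI, \tag{2}
$$

$$
\hat V(\beta)=\hat v_0^\top\hat\theta(\beta),\qquad
\hat\beta\in\arg\max_{\beta\in\mathcal B}\{\hat V(\beta)-\mu_n\|\beta\|^2\}. \tag{3}
$$

The proof shows that the inverses and a maximizer exist with probability tending to one. Any measurable choice of maximizer is allowed.

If the state distribution is known, replace $g_0$ by the constant $v_0$. Everything below applies to both choices of $g_0$.

### 2.3 Asymptotic Distribution and Covariance Estimation

**Assumption 1. Moments:** *With $X_t=1+|R_t|+\|S_t\|+\|\Phi_t\|+\|\Phi_{t+1}\|$, the variable $M=\sum_{t=1}^TX_t^3/b_t$ satisfies $\mathbb EM^2<\infty$.*

**Assumption 2. Coercivity:** *There is $\alpha>0$ such that, for all $\beta\in\mathcal B$ and $c\in\mathbb R^m$,*

$$
\mathbb E\sum_{t=1}^Tw_t(\beta)\{(c^\top\Phi_t)^2-\gamma^2(c^\top\Phi_{t+1})^2\}\ge\alpha\|c\|^2 .
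$$

**Assumption 3. Finite Bracketing:** *For each $\delta>0$, finitely many brackets $\{\pi:\ell\le\pi\le\ell+\Delta\}$ with $\mathbb E\sum_{t=1}^T\Delta(A_t,S_t)\le\delta$ cover the policy class.*

**Assumption 4. Identification:** *There is an interior point $\beta_0$ of $\mathcal B$ such that $\sup_{\|\beta-\beta_0\|\ge\varepsilon}V(\beta)<V(\beta_0)$ for every $\varepsilon>0$. The matrix $H=\nabla^2V(\beta_0)$ is invertible.*

Assumption 1 follows from the moments of order $3\rho>6$ in WY's Assumption 6.1 when $b_t$ is bounded away from zero and $T$ is bounded. WY state no condition on $T$. By Cauchy–Schwarz, any length independent of the process with $\mathbb ET^2<\infty$ is also covered. Assumption 2 is their Assumption 7, summed over time, and Assumption 3 is weaker than their Assumption 6.3. Assumption 4 is their Assumption 8, together with the invertibility that their formula presupposes.

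Three of WY's hypotheses are worded loosely. I read them as they appear in Luckett et al. (2020), whose theorems WY invoke: $b_t$ has a positive lower bound, $\alpha$ does not depend on the policy, and the maximum is interior and well separated. The linear model for the value need not be exact.

Define the normalized Bellman residual of a trajectory, and two score terms, by

$$
u(\beta)=v_1^{-1}(g_2-g_1\theta),\qquad
\xi=\nabla u(\beta_0)\,v_0,\qquad
\eta=\nabla\theta(\beta_0)\,g_0 . \tag{4}
$$

Fix a closed ball $\mathcal U$ centered at $\beta_0$ in the interior of $\mathcal B$. *Convergence in $C^2$* means convergence in probability, uniformly on $\mathcal U$, of a function and its first two derivatives.

**Lemma 1.** *Under Assumptions 1–4, $v_1^{-1}$ exists and is bounded on $\mathcal B$, and $\sup_{\mathcal B}|\hat V-V|\to_p0$. With $G=v_1^\top\Sigma v_1$,*

$$
(\hat v_1,\ \hat v_1^{-1},\ \hat G^{-1},\ \hat\theta,\ \hat V)\longrightarrow(v_1,\ v_1^{-1},\ G^{-1},\ \theta,\ V)\quad\text{in }C^2,
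$$

*and the limits are twice continuously differentiable on $\mathcal U$.*

**Lemma 2.** *Under Assumptions 1–4, $\nabla u(\beta_0)$ has mean zero and finite variance, and*

$$
\nabla\hat\theta(\beta_0)=\nabla\theta(\beta_0)+\mathbb P_n\nabla u(\beta_0)+o_p(n^{-1/2}).
$$

Thus the asymptotic covariance of $\nabla\hat\theta(\beta_0)$ is the matrix $\Gamma$ with blocks $\Gamma_{jk}=\operatorname{Cov}\{\partial_ju(\beta_0),\partial_ku(\beta_0)\}$. The covariance proposed by WY is

$$
\Sigma_{\rm WY}=H^{-1}\,[\,v_0^\top\Gamma_{jk}v_0\,]_{j,k}\,H^{-1}. \tag{5}
$$

They write $\Gamma=\Omega_{\theta'}\otimes\Sigma_{\theta'}$, in which case the middle factor is $\Omega_{\theta'}\otimes(v_0^\top\Sigma_{\theta'}v_0)$. Their symbol $\Phi_m(S)$ stands for the mean basis vector, as their estimator shows. No Kronecker structure is assumed here.

For estimation, put $\hat H=\nabla^2\hat V(\hat\beta)$ and

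$$
\hat u(\beta)=\hat v_1^{-1}(g_2-g_1\hat\theta),\qquad
\hat\xi=\nabla\hat u(\hat\beta)\,\hat v_0,\qquad
\hat\eta=\nabla\hat\theta(\hat\beta)\,g_0 .
$$

Let $\hat\Gamma$ be the sample covariance of the stacked vectors $\partial_j\hat u(\hat\beta)$. In WY's formula for $\hat\Gamma$ the summand has no trajectory index. I take it to be the trajectory's linearized contribution $\nabla\hat\theta+\nabla\hat u$, which gives this definition.

**Theorem 1.** *Under Assumptions 1–4, the following hold.*

1. *The policy coefficients satisfy*
$$
\sqrt n(\hat\beta-\beta_0)\xrightarrow{d}N(0,\Sigma_\beta),\qquad \Sigma_\beta=H^{-1}\operatorname{Var}(\xi+\eta)H^{-1}.
$$

2. *The estimators $\hat H$, $\hat\Gamma$ and $\hat\Sigma_\beta=\hat H^{-1}\operatorname{Var}_n(\hat\xi+\hat\eta)\hat H^{-1}$ are consistent for $H$, $\Gamma$ and $\Sigma_\beta$.*

3. *Substituting $\hat H,\hat v_0,\hat\Gamma$ in (5) estimates $\Sigma_{\rm WY}$ consistently. Moreover, $\Sigma_{\rm WY}=\Sigma_\beta$ if and only if $\operatorname{Var}(\xi+\eta)=\operatorname{Var}(\xi)$. This always holds when the state distribution is known.*

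Whenever $(\Sigma_\beta)_{jj}>0$, the usual normal interval for the $j$th coefficient, with standard error $\{(\hat\Sigma_\beta)_{jj}/n\}^{1/2}$, therefore has the correct limiting coverage.

## 3 Proofs

### 3.1 Proof of Lemma 1

Let $f(\beta)$ be an integrable function of a trajectory. Suppose that, for each $\varepsilon>0$, the parameter set is covered by finitely many pieces, and that on piece $l$ we have $\|f(\beta)-f(\beta^l)\|\le r_l$ for some point $\beta^l$ and some variable $r_l$ with $\mathbb Er_l\le\varepsilon$. The law of large numbers gives

$$
\sup_\beta\|(\mathbb P_n-\mathbb E)f(\beta)\|
\le\max_l\{\|(\mathbb P_n-\mathbb E)f(\beta^l)\|+\mathbb P_nr_l+\mathbb Er_l\}
\le2\varepsilon+o_p(1).
$$

Hence $\mathbb P_nf\to\mathbb Ef$ uniformly in probability. Such covers exist in two cases.

**(a)** *The function $f$ is continuous on $\mathcal U$ and bounded by an integrable variable.* By dominated convergence, its expected oscillation on a small ball around any point is at most $\varepsilon$. Finitely many such balls cover $\mathcal U$. The limit $\mathbb Ef$ is continuous.

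**(b)** *The function $f$ is $g_1$ or $g_2$ on $\mathcal B$.* Put $h_t=X_t^2/b_t$. Two policies in one bracket differ by at most $\min(\Delta,1)$. For any $K>0$, their values of $f$ therefore differ by at most

$$
r=K\sum_t\Delta(A_t,S_t)+\sum_th_t\mathbf 1\{h_t>K\}.
$$

Since $\sum_th_t\le M$, taking $K$ large and then $\delta$ small gives $\mathbb Er\le\varepsilon$.

The derivative of the $j$th probability in (1) with respect to the $k$th exponent is $\pi_j(\mathbf 1\{j=k\}-\pi_k)$. So the first and second derivatives in $\beta$ are bounded by $C\|s\|$ and $C\|s\|^2$. It follows that $g_1,g_2$ and their first derivatives are bounded by $CM$, and their second derivatives by $C\sum_tX_t^4/b_t\le CM^2$. We may thus differentiate twice under the expectation. By (a) and (b), $(\hat v_1,\hat v_2)\to(v_1,v_2)$ both in $C^2$ and uniformly on $\mathcal B$, with bounded limits. Also $\hat v_0\to_pv_0$.

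Next apply $x(x-y)\ge(x^2-y^2)/2$ with $x=c^\top\Phi_t$ and $y=\gamma c^\top\Phi_{t+1}$. Assumption 2 gives $c^\top v_1c\ge\alpha\|c\|^2/2$. Hence $\|v_1^{-1}\|\le2/\alpha$ on $\mathcal B$, and $G^{-1}$ is bounded too.

Sums and products preserve uniform convergence to bounded limits. So does inversion when the limit has a bounded inverse. By the product rule and $\partial_j(B^{-1})=-B^{-1}(\partial_jB)B^{-1}$, these operations also preserve convergence in $C^2$. Every estimator in the lemma is built by these operations from $\hat v_0,\hat v_1,\hat v_2$ and $\lambda_n\to_p0$. Since $G^{-1}v_1^\top\Sigma v_2=\theta$, the limits are as stated. ∎

### 3.2 Proof of Lemma 2

By (2), $\hat G(\hat\theta-\theta)=\hat v_1^\top\Sigma(\hat v_2-\hat v_1\theta)-\lambda_n\theta$. By (4), $\hat v_2-\hat v_1\theta=v_1\mathbb P_nu$. Therefore, identically in $\beta$,

$$
\hat\theta-\theta=Q\,\mathbb P_nu-\lambda_n\hat G^{-1}\theta,
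\qquad Q=\hat G^{-1}\hat v_1^\top\Sigma v_1 . \tag{6}
$$

Lemma 1 gives $Q\to I$ in $C^2$.

On $\mathcal U$, both $u$ and $\nabla u$ are bounded by $CM$. Since $\mathbb Eu(\beta)=0$ for every $\beta$, we also have $\mathbb E\nabla u=0$. By Chebyshev's inequality, $\mathbb P_nu$ and $\mathbb P_n\nabla u$ are $O_p(n^{-1/2})$ at $\beta_0$. Differentiating (6) there gives

$$
\partial_j\hat\theta-\partial_j\theta-\mathbb P_n\partial_ju
=(Q-I)\,\mathbb P_n\partial_ju+(\partial_jQ)\,\mathbb P_nu-\lambda_n\partial_j(\hat G^{-1}\theta).
$$

The first two terms on the right are $o_p(1)O_p(n^{-1/2})$, and the last is $o_p(n^{-1/2})O_p(1)$. ∎

### 3.3 Proof of Theorem 1

*Consistency.* Take a small $\varepsilon>0$. By Lemma 1, the criterion in (3) equals $V(\beta_0)+o_p(1)$ at $\beta_0$. Since $\mu_n\ge0$, its supremum over $\|\beta-\beta_0\|\ge\varepsilon$ is at most $\sup_{\|\beta-\beta_0\|\ge\varepsilon}V+o_p(1)$. By Assumption 4 and continuity on $\mathcal U$, with probability tending to one a maximizer exists and all maximizers lie within $\varepsilon$ of $\beta_0$. Thus $\hat\beta\to_p\beta_0$.

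*Part 1.* Multiply the expansion in Lemma 2 by $\hat v_0=\mathbb P_ng_0=v_0+o_p(1)$. At $\beta_0$ this gives

$$
\nabla\hat V=\nabla\theta\,\mathbb P_ng_0+(\mathbb P_n\nabla u)\hat v_0+o_p(n^{-1/2})
=\mathbb P_n(\eta+\xi)+o_p(n^{-1/2}).
$$

Both $\xi$ and $\eta$ are bounded by $CM$. They are centered, since $\mathbb E\nabla u=0$ and $\mathbb E\eta=\nabla V(\beta_0)=0$.

With probability tending to one, $\hat\beta$ is interior to $\mathcal U$, and then

$$
2\mu_n\hat\beta=\nabla\hat V(\hat\beta)=\nabla\hat V(\beta_0)+\bar H(\hat\beta-\beta_0),
\qquad
\bar H=\int_0^1\nabla^2\hat V\{\beta_0+x(\hat\beta-\beta_0)\}\,dx .
$$

The left side is $o_p(n^{-1/2})$. Lemma 1 and consistency give $\bar H\to_pH$. Hence

$$
\sqrt n(\hat\beta-\beta_0)=-\bar H^{-1}\{\sqrt n\,\mathbb P_n(\xi+\eta)+o_p(1)\}.
$$

The central limit theorem and Slutsky's lemma prove part 1.

*Part 2.* Lemma 1 and consistency also give $\hat H\to_pH$. Let $z(\beta)$ list the entries of $g_0,g_1,g_2$ and their first derivatives. By the product rule, the entries of $\nabla u(\beta_0)$ and $\xi+\eta$ form a vector $Lz(\beta_0)$. The entries of the deterministic matrix $L$ are polynomials in those of $v_0$, $v_1^{-1}$, $\theta$ and their first derivatives at $\beta_0$.

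The estimated quantities form the vector $\hat Lz(\hat\beta)$, where the same polynomials are evaluated at the estimates. Lemma 1 and consistency give $\hat L\to_pL$. Since $\|z\|\le CM$, case (a) of Section 3.1 applies to $z$ and $zz^\top$. Therefore

$$
\hat L\operatorname{Var}_n\{z(\hat\beta)\}\hat L^\top\to_pL\operatorname{Var}\{z(\beta_0)\}L^\top .
$$

The two diagonal blocks give $\hat\Gamma\to_p\Gamma$ and $\operatorname{Var}_n(\hat\xi+\hat\eta)\to_p\operatorname{Var}(\xi+\eta)$.

*Part 3.* Consistency follows from part 2. Since $\xi_j=v_0^\top\partial_ju(\beta_0)$, the middle factor in (5) is $\operatorname{Var}(\xi)$, which proves the equivalence. If $g_0$ is the constant $v_0$, then $\eta=\nabla V(\beta_0)=0$. ∎

## 4 A Two-State Example

This section is not needed for Theorem 1. It shows that (5) can fail when the state distribution is estimated, as it is in WY's equation (9).

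Let the states be i.i.d. uniform on $\{1,2\}$, and let the actions be independent fair draws from $\{0,1\}$. Take $T=1$, $\gamma=0$ and $R=(-1)^SA$. Let $\Phi(s)$ be the $s$th unit vector of $\mathbb R^2$, so that the value model is exact. The policy is $\pi_\beta(1\mid s)=\sigma(\beta s)$ for $\beta\in\mathbb R$, where $\sigma(x)=1/(1+e^{-x})$. Then

$$
v_0=(\tfrac12,\tfrac12)^\top,\qquad v_1=\tfrac12I,\qquad
\theta=(-\sigma(\beta),\sigma(2\beta))^\top,\qquad
V=\tfrac12\{\sigma(2\beta)-\sigma(\beta)\}.
$$

Using $\sigma'(x)=1/(2+2\cosh x)$ and writing $y=\cosh\beta$, we find

$$
V'(\beta)=\frac{1+y-y^2}{4y^2(1+y)} .
$$

The function $V$ is odd and vanishes at infinity. It therefore has a well-separated maximum at the positive solution of $\cosh\beta_0=(1+\sqrt5)/2$. This zero of $V'$ is simple, so $H<0$.

All variables are bounded, $b_t=1/2$, and the mixing coefficients vanish. Assumption 2 holds with $\alpha=1/2$. The policies are bounded functions on four points, so their entropy integral is finite. Thus WY's hypotheses hold, as do Assumptions 1–4.

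Put $\kappa=\sigma'(\beta_0)=2\sigma'(2\beta_0)$. From (4),

$$
v_0^\top u(\beta)=2(-1)^S\pi_\beta(A\mid S)\{A-\sigma(\beta S)\}=2(-1)^S(2A-1)\sigma'(\beta S).
$$

Since $\sigma''(x)=-\sigma'(x)\tanh(x/2)$,

$$
\xi=-2\kappa(-1)^S(2A-1)\tanh(\beta_0S/2),\qquad \eta=(-1)^S\kappa .
$$

These variables are uncorrelated because $\mathbb E(2A-1\mid S)=0$. Also $\tanh^2(\beta_0/2)=\sqrt5-2$ and $\tanh^2\beta_0=(\sqrt5-1)/2$. Consequently

$$
\Sigma_{\rm WY}=(3\sqrt5-5)\frac{\kappa^2}{H^2},\qquad
\Sigma_\beta=(3\sqrt5-4)\frac{\kappa^2}{H^2}.
$$

The parameter is scalar, so WY's Kronecker form for $\Gamma$ holds automatically. The discrepancy comes entirely from $\eta$. A nominal 95% interval based on (5) has limiting coverage of about 88%.

## 5 Conclusion

Asymptotic normality of the V-learning coefficients follows from identity (6) and the classical limit theorems for sample means. The same argument gives a consistent covariance estimator. WY's formula is recovered when the state distribution is known. When it is estimated, the score must also include $\nabla\theta(\beta_0)\sum_t\Phi(S_t)$.

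Like WY's Theorem 1, the result concerns a growing number of independent offline trajectories. Estimated behavior policies, online updating and inference from one long series are not treated here.
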